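# The exact second-order gap between compressed decentralized learning with error feedback and centralized learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DEF-ATC strategy for compressed decentralized learning is known to match the steady-state mean-square error of centralized learning to first order in the step-size $\mu$. At that order, neither the network nor the compression scheme is visible. We determine the next term, for every agent of a fixed network. We assume independent data, a strongly convex aggregate risk, smooth risks and gradient noise, and compression operators that are unbiased up to a scale factor and satisfy a small-gain stability condition. The operators need only second moments. The gap to centralized learning is an explicit multiple of $\mu^2$ plus a weighted sum of compression noise powers, up to $o(\mu^2+\sigma^2)$, where $\sigma^2$ is the absolute compression noise level. The weighted sum has a closed form for random sparsifiers and subtractively dithered quantizers. Two further results show the limits of this law. No algorithm that uses one neighbor exchange per iteration can track the centralized iterate with mean-square error $o(\mu^2)$ at an agent that is two or more hops from a noisy data source. For the biased top-1 sparsifier, the gap can be of order $\mu^{3/2}$.**

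***Index Terms*—Error feedback, differential quantization, decentralized learning, steady-state performance, second-order analysis.**

## I. Introduction

In decentralized learning, $K$ agents fit a common model to streaming data by exchanging messages with their neighbors. The usual benchmark is the centralized stochastic gradient recursion, which sees all the data. With a constant step-size $\mu$, both procedures keep fluctuating around the minimizer, and they are compared through their mean-square deviation (MSD). For uncompressed diffusion strategies with doubly stochastic weights, the two MSDs agree to first order in $\mu$ [2], [3].

Messages can be shortened by differential quantization [4], [5] and by error feedback [6], [7]. The DEF-ATC (differential error feedback, adapt then combine) strategy of Nassif et al. [8] uses both. Our starting point is the main theorem of [1], which is stated there without proof. It assumes unbiased operators with fourth-moment bounds, an absolute compression noise variance of order $\mu^2$, and four stability inequalities. It asserts that DEF-ATC has the centralized steady-state MSD

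$$\frac{\mu}{2K}\operatorname{Tr}\Big(\big(\textstyle\sum_k H_k\big)^{-1}\sum_k R_k\Big)+o(\mu), \tag{1}$$

where $H_k$ and $R_k$ are the Hessian and the gradient noise covariance of agent $k$ at the minimizer. The effects of the graph and of the compression operators lie in the remainder, so (1) cannot rank two designs.

Other work bounds this remainder. The analysis in [8] covers biased operators, and [9], [10] give upper bounds on higher-order terms for compressed exact diffusion. For uncompressed least-squares networks, the MSD can be obtained from a large linear system [2]. For general risks, the most precise analysis we know is that of Versini, Mangold and Dieuleveut [11]. They expand the bias and variance of uncompressed diffusion with symmetric weights to first order, and show that the topology enters the variance only at higher order. To our knowledge, the coefficient of $\mu^2$ in the gap to centralized learning has not been computed for general risks, with or without compression.

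In this work we compute it. Theorem 1 gives the gap at each agent, together with the mean-square distance from that agent to the centralized iterate. Theorem 2 evaluates the compression term. Theorem 3 shows that the order $\mu^2$ of the distance cannot be improved in general, and that the expansion can fail for top-1 sparsification.

Compared with [1], we ask less of the operators: they need no fourth moments, they may be biased by a scale factor, and their absolute noise may vanish at any rate. We ask more of the data: the stochastic gradients are Lipschitz in fourth mean, and the Hessians and noise covariances are differentiable at the minimizer. These derivatives appear in the answer.

## II. Problem Setup and Algorithmic Framework

**Decentralized optimization:** The agents seek the minimizer $w^o\in\mathbb R^M$ of

$$J(w)=\operatorname{av}_k J_k(w),\qquad J_k(w)=\mathbb E L_k(w;y_k), \tag{2}$$

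where $\operatorname{av}_k=\frac1K\sum_{k=1}^K$. At time $i$, agent $k$ observes $y_{k,i}$ and evaluates $g_{k,i}(w)=\nabla_wL_k(w;y_{k,i})$. The gradient noise is $s_{k,i}(w)=g_{k,i}(w)-\nabla J_k(w)$.

Let $P=\frac1K\mathbb 1\mathbb 1^\top$ and $Q=I-P$. The combination matrix $A=[a_{k\ell}]$ has $a_{k\ell}=0$ unless $\ell$ is $k$ or a neighbor of $k$. It need not be symmetric, and it satisfies

$$A\mathbb 1=\mathbb 1,\qquad \mathbb 1^\top A=\mathbb 1^\top,\qquad \rho(A-P)<1. \tag{3}$$

**Algorithm 1 (DEF-ATC [1], [8]).** Fix $\gamma,\zeta\in(0,1]$ and set $w_{k,0}=\phi_{k,0}=z_{k,0}=0$. For $i\ge1$, agent $k$ computes the following and broadcasts $\delta_{k,i}$:

$$\begin{aligned}
\psi_{k,i}&=w_{k,i-1}-(\mu/\zeta)\,g_{k,i}(w_{k,i-1}),\\
\delta_{k,i}&=\mathcal C_k(\psi_{k,i}-\phi_{k,i-1}+z_{k,i-1}),\\
z_{k,i}&=\psi_{k,i}-\phi_{k,i-1}+z_{k,i-1}-\delta_{k,i},\\
\phi_{k,i}&=\phi_{k,i-1}+\zeta\delta_{k,i},\\
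w_{k,i}&=(1-\gamma)\phi_{k,i}+\gamma\textstyle\sum_\ell a_{k\ell}\phi_{\ell,i}.
\end{aligned} \tag{4}$$

The centralized recursion uses the same data:

$$c_i=c_{i-1}-\mu\operatorname{av}_k g_{k,i}(c_{i-1}),\qquad c_0=0. \tag{5}$$

**Compression operators:** Each call to $\mathcal C_k$ uses a fresh random seed, independent of the data and of all other seeds.

**Property 1 (Scaled unbiasedness and bounded variance).** *There are $\alpha_k\in(0,1]$ and $\beta_k,\sigma_k\ge0$ such that, for all $x$,*

$$\mathbb E\,\mathcal C_k(x)=\alpha_kx,\qquad \mathbb E|\mathcal C_k(x)-\alpha_kx|^2\le\beta_k^2|x|^2+\sigma_k^2. \tag{6}$$

The operators of [1] have $\alpha_k=1$. We call an operator *tight* if the bound in (6) is an equality for every $x$. Rand-$c$ and randomized gossip are tight, with or without rescaling. So is the uniform quantizer with subtractive dither.

**Notation:** We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. Dropping the agent index stacks the $K$ vectors, and a $K\times K$ matrix acts on such a stack through its Kronecker product with $I_M$. Vector inequalities are entrywise. For a sequence of $K\times K$ matrices $X_j$, we let $X_j^{\circ2}$ be the entrywise square and

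$$\langle X\rangle=\textstyle\sum_{j\ge0}X_j^{\circ2}.$$

The data model, $A$, $\gamma$, $\zeta$, $\alpha_k$ and $\beta_k$ are fixed. The small parameter is $\varepsilon=\mu+\max_k\sigma_k$.

## III. Mean-square-error performance

### A. Mean-square-error stability

**Assumption 1.** *Each $J_k$ is twice continuously differentiable, and $\nabla^2J\ge\nu I$ for some $\nu>0$. The data are independent over $k$ and $i$, and identically distributed over $i$. Moreover, $\mathbb Eg_{k,i}(w)=\nabla J_k(w)$, $\|g_{k,i}(w^o)\|_4<\infty$, and*

$$\|g_{k,i}(w)-g_{k,i}(w')\|_4\le L_g|w-w'|\quad\text{for all }w,w'. \tag{7}$$

Let $\Lambda=\gamma\zeta(I-A)$, $G=I-\gamma(I-A)$, $D_\alpha=\operatorname{diag}\{\alpha_k\}$ and $D_\beta=\operatorname{diag}\{\beta_k^2\}$. Write $g_i=\operatorname{col}\{g_{k,i}(w_{k,i-1})\}$, and define

$$e_i=\zeta z_i,\quad x_i=\phi_i+e_i,\quad v_i=\zeta(\psi_i-\phi_{i-1}+z_{i-1}),\quad n_i=D_\alpha v_i-\zeta\delta_i. \tag{8}$$

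Here $x_i$ is the usual virtual iterate of error feedback [6], [7], and $n_i$ is the zero-mean compression noise. Substitution in (4) gives

$$\begin{aligned}
x_i&=x_{i-1}-\Lambda(Qx_{i-1}-e_{i-1})-\mu g_i,\\
v_i&=-\Lambda Qx_{i-1}+(I+\Lambda)e_{i-1}-\mu g_i,\\
e_i&=(I-D_\alpha)v_i+n_i .
\end{aligned} \tag{9}$$

Thus $\operatorname{col}\{Qx_i,e_i\}$ obeys a linear recursion with input $\operatorname{col}\{n_i,-\mu g_i\}$ and zero initial state. Its state and input matrices are

$$\Phi=\begin{bmatrix}Q-\Lambda&\Lambda\\-(I-D_\alpha)\Lambda&(I-D_\alpha)(I+\Lambda)\end{bmatrix},\qquad B=\begin{bmatrix}0&Q\\I&I-D_\alpha\end{bmatrix}. \tag{10}$$

Define $K\times K$ impulse responses by $U_0=0$, $V_0=I$ and, for $j\ge0$,

$$[N_j\ \ F_j]=[G\ \ {-G}]\,\Phi^jB,\qquad [U_{j+1}\ \ V_{j+1}]=[-\Lambda\ \ I+\Lambda]\,\Phi^jB. \tag{11}$$

Let $\bar x_i=\operatorname{av}_kx_{k,i}$ and $u_{k,i}=w_{k,i}-\bar x_i$. Since $u_i=G(Qx_i-e_i)$, we have

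$$u_i=\sum_{j<i}(N_jn_{i-j}-\mu F_jg_{i-j}),\qquad v_i=\sum_{j<i}(U_jn_{i-j}-\mu V_jg_{i-j}). \tag{12}$$

In place of the four inequalities of [1], we impose

$$\rho(\Phi)<1,\qquad \rho(D_\beta\langle U\rangle)<1. \tag{13}$$

The first condition is automatic when all $\alpha_k=1$. The second is the classical mean-square small-gain test [12], and we do not claim it as new. A remark in Appendix D shows that it cannot be relaxed in general, except possibly on its boundary.

**Lemma 1 (Stability).**

*(a) If $(1-\alpha_k)^2+\beta_k^2<1$ for all $k$, then (13) holds whenever $\gamma\zeta$ is small enough.*

*(b) Under (3), Property 1, Assumption 1 and (13), there is a constant $C$ such that, for small $\varepsilon$ and all $i$,*
$$\|n_i\|_2+\|u_i\|_2+\|\bar x_i-c_i\|_2\le C\varepsilon.$$

*Proof.* See Appendix A. □

An unbiased operator of any relative variance $\beta^2$ meets the hypothesis of (a) after division by $1+\beta^2$. Arbitrarily aggressive compression is therefore allowed.

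### B. Mean-square-error performance

**Assumption 2.** *Each Hessian $\nabla^2J_k$ is differentiable at $w^o$. Each covariance $R_k(w)=\mathbb E\,s_{k,i}(w)s_{k,i}(w)^\top$ is continuously differentiable near $w^o$.*

Assumptions 1 and 2 hold for least-squares risks whose data have finite eighth moments and whose aggregate Hessian is positive definite. They also hold for $\ell_2$-regularized logistic regression with bounded features.

All of the following quantities are evaluated at $w^o$. Put $b_k=\nabla J_k(w^o)$, $H_k=\nabla^2J_k(w^o)$, $R_k=R_k(w^o)$ and $r=\operatorname{col}\{\operatorname{Tr}R_k\}$. Let $T_k[p]$ and $R_k'[p]$ be the derivatives of $\nabla^2J_k$ and $R_k(\cdot)$ in the direction $p$. Set $H=\operatorname{av}_kH_k$ and $T=\operatorname{av}_kT_k$.

The centralized iterate has error covariance about $\mu S$ and bias about $\mu\bar c$ [13], where

$$HS+SH=\frac1{K^2}\sum_kR_k,\qquad p^\top H\bar c=-\tfrac12\operatorname{Tr}(T[p]S)\ \text{ for all }p. \tag{14}$$

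With $\bar F=\sum_jF_j$, define

$$\begin{aligned}
m_k&=-\textstyle\sum_\ell\bar F_{k\ell}b_\ell,&\bar d&=-H^{-1}\operatorname{av}_\ell H_\ell m_\ell,\\
p_k&=m_k+\bar d,&\Theta_k&=\textstyle\sum_\ell\bar F_{k\ell}\,(R_\ell/K-H_\ell S).
\end{aligned} \tag{15}$$

The compression noise will enter only through

$$\Upsilon_{k,i}=\sum_{j<i}\sum_\ell[N_j]_{k\ell}^2\,\mathbb E|n_{\ell,i-j}|^2 . \tag{16}$$

**Theorem 1 (Second-order performance).** *Run Algorithm 1 under (3), Property 1, Assumptions 1 and 2, and (13). As $\varepsilon\to0$, every agent $k$ satisfies*

$$\mathbb E|w_{k,i}-w^o|^2-\mathbb E|c_i-w^o|^2=\mu^2\Gamma_k+\Upsilon_{k,i}+o(\varepsilon^2), \tag{17}$$

$$\mathbb E|w_{k,i}-c_i|^2=\mu^2\big(|p_k|^2+[\langle F\rangle r]_k\big)+\Upsilon_{k,i}+o(\varepsilon^2), \tag{18}$$

*where*

$$\begin{aligned}
\Gamma_k&=|p_k|^2+[\langle F\rangle r]_k+2\bar c^\top p_k+2\operatorname{Tr}\Theta_k+\Xi,\\
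\Xi&=\operatorname{av}_\ell\operatorname{Tr}\Big(H^{-1}\Big(\frac{R_\ell'[p_\ell]}{2K}-H_\ell\Theta_\ell-T_\ell[p_\ell]S\Big)\Big).
\end{aligned} \tag{19}$$

*The remainders are uniform over $i\ge i_\mu:=\mu^{-1}\log^2(1/\mu)$ and over all operators that satisfy (6).*

*Proof.* See Appendices B and C. □

**Theorem 2 (Cost of compression).** *In the setting of Theorem 1, let*

$$q^\star=(I-D_\beta\langle U\rangle)^{-1}\big(\mu^2D_\beta\langle V\rangle r+\zeta^2\operatorname{col}\{\sigma_k^2\}\big). \tag{20}$$

*Then, with the same uniformity,*

$$0\le\Upsilon_{k,i}\le[\langle N\rangle q^\star]_k+o(\varepsilon^2). \tag{21}$$

*If all operators are tight, then $\Upsilon_{k,i}=[\langle N\rangle q^\star]_k+o(\varepsilon^2)$.*

*Proof.* See Appendix D. □

Each term of (19) has a direct meaning. The vector $\mu p_k$ is the offset of agent $k$ caused by heterogeneous gradients. Without compression it agrees with the first-order bias found in [11]. The term $[\langle F\rangle r]_k$ is gradient noise that has not yet been averaged across the network.

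The remaining terms are correlations with the centralized error. The Cauchy–Schwarz inequality and (18) bound them only by $O(\sqrt\mu\,\varepsilon)$. The main work in the proof is to show that they are of order $\mu^2$ and to evaluate them.

Suppose that $\sigma_k=O(\mu)$, as in [1]. Then the gap is $O(\mu^2)$, and for tight operators it is known in closed form up to $o(\mu^2)$. The term $[\langle N\rangle q^\star]_k$ involves neither the gradients $b_k$ nor the Hessians. For operators that are not tight, such as QSGD, (17) still holds. When $\alpha_k=1$ we have $n_{k,i}=\zeta z_{k,i}$, so $\Upsilon_{k,i}$ is a weighted sum of the powers of the agents' error memories.

Finally, $\mu\operatorname{Tr}S$ is the leading term of (1). Hence (1) follows whenever $\sigma_k^2=o(\mu)$. For tight operators with $\sigma_k^2$ proportional to $\mu$, (20) gives the exact first-order loss.

### C. Limits of the second-order law

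Let $\operatorname{dist}(k,\ell)$ be the number of hops from agent $\ell$ to agent $k$.

**Theorem 3 (Sharpness).**

*(a) Let Assumption 1 hold. Consider any algorithm in which, at each iteration, every agent observes its sample, exchanges one message of any size with its neighbors, and outputs $\hat w_{k,i}$. Then*

$$\liminf_{i\to\infty}\mathbb E|\hat w_{k,i}-c_i|^2\ge\frac{\mu^2}{K^2}\sum_\ell(\operatorname{dist}(k,\ell)-1)_+\operatorname{Tr}R_\ell-o(\mu^2). \tag{22}$$

*(b) Let $K=1$, $M=2$, $\gamma=\zeta=1$ and $L_1(w;y)=\frac12|w-y|^2$, with $y$ uniform on $\{-1,1\}^2$. Let $\mathcal C_1$ keep the coordinate of larger magnitude, with any fixed tie rule. There are $C_1,C_2>0$ such that, for small $\mu$,*

$$-C_2\mu^{3/2}\le\liminf_{i\to\infty}\big(\mathbb E|w_i-w^o|^2-\mathbb E|c_i-w^o|^2\big)\le-C_1\mu^{3/2}. \tag{23}$$

*Proof.* See Appendix E. □

By (a), when $\sigma_k=O(\mu)$, the order of (18) is optimal at every agent that is at least two hops from a noisy source. By (b), the mean condition in (6) cannot be replaced by a bound on the distortion alone. The example exploits near-ties between coordinates. That ties can make the top-$c$ memory depend discontinuously on the model was observed, for a different purpose, in [14].

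## IV. Illustrative Results

The following examples are evaluations of Theorems 1 and 2, not simulations.

**Circulant networks.** Let $A$ be symmetric and circulant, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_K$. Let all agents have the same loss and data distribution, with $\operatorname{Tr}R_k=r_0$. Take $\gamma=\zeta=1$ and a common tight unbiased operator with parameters $\beta,\sigma$. Then $p_k=0$ and $\Theta_k=0$.

On an eigenvector with eigenvalue $\lambda$, the sums of squares of $V_j$, $U_j$ and $N_j$ are

$$\frac2{1+\lambda},\qquad \frac{5-3\lambda}{1+\lambda},\qquad \frac{2\lambda^2}{1+\lambda}.$$

That of $F_j$ is $\lambda^2/(1-\lambda^2)$ for $\lambda\ne1$, and zero for $\lambda=1$. Put $\varpi=\frac1K\sum_l2/(1+\lambda_l)$. Condition (13) becomes $\beta^2(4\varpi-3)<1$, and the gap (17) is

$$\frac{\mu^2r_0}K\sum_{l\ge2}\frac{\lambda_l^2}{1-\lambda_l^2}+(\varpi+2a_{11}-2)\,\frac{\mu^2\beta^2\varpi r_0+\sigma^2}{1-\beta^2(4\varpi-3)}+o(\varepsilon^2).$$

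On a ring with weights $(\frac14,\frac12,\frac14)$, the first term is $\mu^2r_0(K/6+O(1))$, while $\varpi\to\sqrt2$ as $K$ grows. For fixed $\beta^2<1/(4\sqrt2-3)$, the coefficients of the compression term therefore stay bounded as the spectral gap closes.

**The gap can be negative.** Take $K=2$, $M=1$, $\gamma=\zeta=1$ and no compression, and let $A$ have eigenvalues $1$ and $\lambda\in(0,1)$. Use quadratic risks with a common minimizer and additive noise, with $H_1=R_1=1+t$ and $H_2=R_2=1-t$ for some $t\in(0,1)$. Then

$$\operatorname{av}_k\Gamma_k=\frac{\lambda}{2(1-\lambda)}\Big(\frac\lambda{1+\lambda}-\frac{t^2}2\Big).$$

The network has a smaller MSD than (5) for small $\mu$ when $t^2>2\lambda/(1+\lambda)$.

**Rand-1 and top-1.** In the model of Theorem 3(b), keep a uniformly random coordinate instead, so that $\alpha_1=\frac12$ and $\beta_1^2=\frac14$. Then $\Gamma_1=-\frac13$ and $\langle N\rangle q^\star=\frac43\mu^2$, so the gap is $\mu^2+o(\mu^2)$. Both sparsifiers satisfy $\mathbb E|x-\mathcal C(x)|^2\le\frac12|x|^2$, but their gaps have different orders.

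## Appendix A. Preliminaries and proof of Lemma 1

**Conventions.** Translate coordinates so that $w^o=0$. This leaves $e_i,v_i,n_i,u_i$ unchanged. Put

$$d_i=\bar x_i-c_i,\qquad \Delta_{k,i}=w_{k,i}-c_i=d_i+u_{k,i},\qquad s_{k,i}=s_{k,i}(0).$$

Write $\operatorname{sym}Y=Y+Y^\top$ and $\mathcal LY=HY+YH$. Let $\mathcal F_i$ be generated by the data and seeds up to time $i$. The symbols $O_2$ and $o_2$ refer to $\|\cdot\|_2$. Constants $C$ do not depend on $\mu$, $\sigma_k$, $i$ or the operators. Under (13), fix $\lambda\in(0,1)$ with $|\Phi^j|\le C\lambda^j$.

Unless an estimate is said to hold for all $i$, it is meant *at late times*: uniformly over $i\ge\tau i_\mu$, for every fixed $\tau>0$. The factors $\lambda^{\tau i_\mu}$ and $(1-\mu\nu/2)^{\tau i_\mu}$ are smaller than every power of $\mu$. We may therefore drop the early terms of convolution sums. For the same reason, if $Y_i$ and $\Psi$ are bounded, $\Psi$ does not depend on $i$, and $\kappa\ge\mu^2$, then

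$$Y_i=Y_{i-1}-\mu(\mathcal LY_{i-1}-\Psi)+o(\mu\kappa)\quad\Longrightarrow\quad Y_i=\mathcal L^{-1}\Psi+o(\kappa). \tag{24}$$

The same holds with $H$ in place of $\mathcal L$, and for scalar inequalities.

The noise $n_{k,t}$ has zero mean given the entire data sequence and all other seeds up to time $t$. Hence the vectors $n_{k,t}$ and $s_{k,t}$, over all $k$ and $t$, are mutually uncorrelated. Also,

$$\mathbb E\,n_{k,t}c_i^\top=0\quad\text{for all }t,i. \tag{25}$$

By (7), the Hessians are bounded, and for small $\mu$ the map $w\mapsto w-\mu\nabla J(w)$ is a $(1-\mu\nu)$-contraction. Under Assumption 2,

$$|\nabla^2J_k(w)-H_k-T_k[w]|\le|w|\,\omega(|w|), \tag{26}$$

where $\omega$ is bounded and nondecreasing, with $\omega(0+)=0$. The third derivative is symmetric, so $T_k[p]p'=T_k[p']p$.

**The centralized iterate.** The following facts are standard [2], [13]. We include a proof under our hypotheses.

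**Lemma 2.** *Under Assumption 1, $\|c_i\|_4\le C$ for all $i$, and*

$$\|c_i\|_4=O(\sqrt\mu),\quad\|c_i-c_{i-1}\|_4=O(\mu),\quad c_i-c_{i-1}=-\mu\operatorname{av}_ks_{k,i}+O_2(\mu^{3/2}).$$

*If Assumption 2 also holds, then*

$$\mathbb Ec_ic_i^\top=\mu S+o(\mu),\quad\mathbb E[\nabla J(c_i)-Hc_i]=-\mu H\bar c+o(\mu),\quad\mathbb Ec_i=\mu\bar c+o(\mu).$$

*Proof.* For fixed $y$ and centered $s$,
$$\mathbb E|y-\mu s|^4\le|y|^4+8\mu^2|y|^2\mathbb E|s|^2+3\mu^4\mathbb E|s|^4.$$
Apply this conditionally, with $y=c_{i-1}-\mu\nabla J(c_{i-1})$. The contraction, (7) and Young's inequality give $\mathbb E|c_i|^4\le(1-\mu\nu)\mathbb E|c_{i-1}|^4+C\mu^3$. Together with (5) and (7), this proves the first group of claims.

Next, $\nabla J(c)=Hc+O(|c|^2)$. So $Y_i=\mathbb Ec_ic_i^\top$ satisfies $Y_i=Y_{i-1}-\mu\mathcal L(Y_{i-1}-\mu S)+O(\mu^{5/2})$, and (24) applies. By (26),
$$\mathbb E[\nabla J(c_i)-Hc_i]=\tfrac12\mathbb E\,T[c_i]c_i+o(\mu)=-\mu H\bar c+o(\mu).$$
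Taking expectations in (5) and using (24) gives the last claim. □

**A small-gain estimate.** By (13), the vector $\pi=(I-D_\beta\langle U\rangle)^{-1}\mathbb 1$ is positive and $D_\beta\langle U\rangle\pi=\pi-\mathbb 1$. By continuity, there are $\eta_0>0$ and $\theta\in(\lambda,1)$ with
$$(1+\eta_0)D_\beta\textstyle\sum_j\theta^{-j}U_j^{\circ2}\pi\le(1-\eta_0)\pi.$$
Suppose that $\kappa_1,\kappa_2\ge0$ and that nonnegative vectors $f_t$ satisfy, for $t_0<t\le i$,

$$f_t\le(1+\eta_0)D_\beta\sum_{1\le j<t-t_0}U_j^{\circ2}f_{t-j}+(\kappa_1\theta^{t-t_0}+\kappa_2)\mathbb 1. \tag{27}$$

Since $\pi\ge\mathbb 1$, induction on $t$ gives

$$f_t\le\eta_0^{-1}(\kappa_1\theta^{t-t_0}+\kappa_2)\,\pi. \tag{28}$$

We apply this to $f_t=\operatorname{col}\{\mathbb E|n_{k,t}|^21_\Omega\}$, where $\Omega\in\mathcal F_{t_0}$. The noises after time $t_0$ remain uncorrelated on $\Omega$. By (6), (12) and Young's inequality, (27) holds provided that

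$$C\Big(\varepsilon^2\,\mathbb P(\Omega)+\Big\|\sum_{j\ge t-t_0}U_jn_{t-j}\Big\|_2^2+\mu^2\Big\|1_\Omega\sum_jV_jg_{t-j}\Big\|_2^2\Big)\le\kappa_1\theta^{t-t_0}+\kappa_2. \tag{29}$$

Here and below, such sums include only positive times.

**Proof of Lemma 1(b).** All second moments are finite, by induction on $i$. Let $E_i=\max_{t\le i}\|\Delta_t\|_2$, so that $\|g_t\|_2\le C(1+E_i)$ for $t\le i$. Use (28) and (29) with $t_0=0$ and $\Omega$ the whole space, and then (12). This gives $\|n_t\|_2+\|u_t\|_2\le C(\varepsilon+\mu E_i)$ for $t\le i$.

Averaging the first line of (9) and subtracting (5) yields

$$\begin{aligned}
d_i&=d_{i-1}-\mu\operatorname{av}_k[\nabla J_k(w_{k,i-1})-\nabla J_k(c_{i-1})]-\mu\chi_i,\\
\chi_i&=\operatorname{av}_k[s_{k,i}(w_{k,i-1})-s_{k,i}(c_{i-1})].
\end{aligned} \tag{30}$$

The term $\chi_i$ is conditionally centered, and $\|\chi_i\|_2\le C\|\Delta_{i-1}\|_2$. Therefore

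$$\begin{aligned}
\|d_i\|_2^2&\le\big((1-\mu\nu)\|d_{i-1}\|_2+C\mu\|u_{i-1}\|_2\big)^2+C\mu^2\|\Delta_{i-1}\|_2^2\\
&\le(1-\mu\nu/2)\|d_{i-1}\|_2^2+C\mu\|u_{i-1}\|_2^2 .
\end{aligned}$$

As $d_0=0$, we obtain $E_i\le C(\varepsilon+\mu E_i)$. Thus $E_i\le C\varepsilon$ for small $\mu$, and the claim follows. □

We record three consequences:

$$\|d_i-d_{i-1}\|_2=O(\mu\varepsilon),\qquad\|w_i\|_2=o(1),\qquad g_i=b+s_i+o_2(1). \tag{31}$$

**Proof of Lemma 1(a).** Choose a norm on the complexified range of $Q$ in which $A$ has norm $\varrho<1$. On that space, $Q-\Lambda$ has norm at most $1-\gamma\zeta(1-\varrho)$. Hence $(I-t(Q-\Lambda))^{-1}\Lambda$ is bounded uniformly in $\gamma\zeta$ and in complex $|t|\le1$. It follows that

$$W(t):=I+\Lambda-t\Lambda(I-t(Q-\Lambda))^{-1}\Lambda=I+O(\gamma\zeta).$$

The Schur complement of the first block of $I-t\Phi$ is $I-t(I-D_\alpha)W(t)$. For small $\gamma\zeta$ it is invertible on $|t|\le1$, so $\rho(\Phi)<1$. Moreover,

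$$\textstyle\sum_jU_jt^j=tW(t)\big(I-t(I-D_\alpha)W(t)\big)^{-1}\longrightarrow t\big(I-t(I-D_\alpha)\big)^{-1}$$

uniformly as $\gamma\zeta\to0$. By Parseval's identity, $D_\beta\langle U\rangle\to\operatorname{diag}\{\beta_k^2/(1-(1-\alpha_k)^2)\}$. This limit has spectral radius below one. □

## Appendix B. Expansion of the distance to the centralized iterate

With only second moments on the operators, $|u_i|^2/\varepsilon^2$ need not be uniformly integrable. The next lemma replaces that property. It uses a time-delay argument of the kind that is common in stochastic approximation [15].

**Lemma 3.** *Let $Z_i\ge0$ be adapted, with $\|Z_i\|_2=O(\kappa)$, $\|Z_i-Z_{i-1}\|_2=o(\kappa)$ and $\mathbb P(Z_i>0)=o(1)$. Then $\mathbb E|u_i|Z_i=o(\varepsilon\kappa)$.*

*Proof.* Fix an integer $j_0$. Put $t_0=i-j_0$ and $\Omega=\{Z_{t_0}>0\}$. At every late time $t$,
$$\|1_\Omega g_t\|_2\le C\,\mathbb P(\Omega)^{1/4}+C\|w_{t-1}\|_2=o(1).$$
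By Lemma 1(b), (29) holds with $\kappa_1=C\varepsilon^2$ and $\kappa_2=o(\varepsilon^2)$. So (28) gives
$$\|1_\Omega n_t\|_2\le C\varepsilon\theta^{(t-t_0)/2}+o(\varepsilon)\qquad(t_0<t\le i).$$
For $t\le t_0$, the same bound follows from Lemma 1(b). Since $\lambda<\sqrt\theta$, (12) yields $\|1_\Omega u_i\|_2\le C\varepsilon\theta^{j_0/2}+o(\varepsilon)$. Thus

$$\mathbb E|u_i|Z_i\le\|1_\Omega u_i\|_2\|Z_{t_0}\|_2+\|u_i\|_2\|Z_i-Z_{t_0}\|_2\le C\varepsilon\kappa\theta^{j_0/2}+o(\varepsilon\kappa).$$

The constant $C$ does not depend on $j_0$, which is arbitrary. □

Define the centered moving average

$$\xi_i=\textstyle\sum_{j<i}(N_jn_{i-j}-\mu F_js_{i-j}).$$

Let $Y_i$ be adapted and bounded in $L^2$ for all $i$, with $\|Y_i-Y_{i-1}\|_2=O(\kappa)$ for some $\kappa\ge\mu^2$. The $j$-th term of $\xi_i$ is uncorrelated with $Y_{i-j-1}$. Hence

$$|\mathbb E\,\xi_i\otimes Y_i|\le C\varepsilon\kappa\textstyle\sum_j(j+1)\lambda^j=O(\varepsilon\kappa). \tag{32}$$

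**Lemma 4.** *We have $u_i=\mu m+\xi_i+o_2(\varepsilon)$ and $d_i=\mu\bar d+o_2(\varepsilon)$. Consequently,*

$$\Delta_{k,i}=\mu p_k+\xi_{k,i}+o_2(\varepsilon). \tag{33}$$

*Proof.* The first claim follows from (12) and (31). For the second, put $h_i=d_i-\mu\bar d$, which is $O_2(\varepsilon)$. Variables without a time index are taken at time $i-1$.

Let $\hat H=\int_0^1\nabla^2J(c+td)\,dt\ge\nu I$. This matrix is bounded and tends to $H$ in probability. Therefore

$$\nabla J(\bar x)-\nabla J(c)=\hat Hh+\mu H\bar d+o_2(\mu).$$

By the first claim and the definition of $\bar d$,

$$\operatorname{av}_k[\nabla J_k(\bar x+u_k)-\nabla J_k(\bar x)]=-\mu H\bar d+\operatorname{av}_kH_k\xi_k+\varrho+o_2(\varepsilon),$$

where $|\varrho|\le C|u|\min\{1,|\bar x|+|u|\}$. Insert both relations in (30). By (31) and (32), $\mathbb E\,h^\top H_k\xi_k=O(\mu\varepsilon^2)$ and $\mathbb E|h_i-h|^2=O(\mu^2\varepsilon^2)$. It follows that

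$$\mathbb E|h_i|^2\le(1-2\mu\nu)\mathbb E|h|^2+2\mu\,\mathbb E|h||\varrho|+o(\mu\varepsilon^2). \tag{34}$$

Fix $\eta>0$ and let $Z_i=\min\{|h_i|,(|c_i|+|h_i|-\eta)_+\}$. If $|c|+|h|\le2\eta$, then $|\bar x|\le3\eta$ for small $\mu$. Otherwise $|h|\le2Z$. In both cases,

$$|h||\varrho|\le C\eta(|h||u|+|u|^2)+C|u|Z.$$

We have $\|Z_i\|_2=O(\varepsilon)$ and $\mathbb P(Z_i>0)=o(1)$. Also,

$$|Z_i-Z_{i-1}|\le|h_i-h_{i-1}|+|c_i-c_{i-1}|\,1_{\{Z_i+Z_{i-1}>0\}}.$$

The right side is $o_2(\varepsilon)$, by (31), Lemma 2 and Hölder's inequality. Lemma 3 now gives $\mathbb E|h||\varrho|\le C\eta\varepsilon^2+o(\varepsilon^2)$. As $\eta$ is arbitrary, (34) implies $\mathbb E|h_i|^2=o(\varepsilon^2)$. □

## Appendix C. Proof of Theorem 1

The terms of $\xi_{k,i}$ are centered and uncorrelated, so (33) gives (18). For (17), put $X_i=\mathbb Ed_ic_i^\top$ and write

$$\mathbb E|w_{k,i}|^2-\mathbb E|c_i|^2=\mathbb E|\Delta_{k,i}|^2+2\operatorname{Tr}\mathbb Eu_{k,i}c_i^\top+2\operatorname{Tr}X_i. \tag{35}$$

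**Step 1: correlation of $u$ with $c$.** By (25), the compression terms of (12) contribute nothing. Let $t=i-j$ with $j\le i/2$. By Lemmas 1 and 2,

$$g_{\ell,t}(w_{\ell,t-1})=b_\ell+H_\ell c_{t-1}+s_{\ell,t}(c_{t-1})+O_2(\varepsilon).$$

The remainder contributes $O(\varepsilon\sqrt\mu)$ to the correlation with $c_i$. Lemma 2 gives

$$\begin{aligned}
\mathbb Ec_{t-1}c_i^\top&=\mu S+o(\mu)+O((j+1)\mu^{3/2}),\\
\mathbb E\,s_{\ell,t}(c_{t-1})c_i^\top&=\mathbb E\,s_{\ell,t}(c_{t-1})(c_i-c_{t-1})^\top=-\mu R_\ell/K+O((j+1)\mu^{3/2}).
\end{aligned}$$

Hence
$$\mathbb E\,g_{\ell,t}(w_{\ell,t-1})c_i^\top=\mu(b_\ell\bar c^\top+H_\ell S-R_\ell/K)+(j+1)\,o(\varepsilon).$$
Summing against $-\mu[F_j]_{k\ell}$, we obtain

$$\mathbb Eu_{k,i}c_i^\top=\mu^2(m_k\bar c^\top+\Theta_k)+o(\varepsilon^2). \tag{36}$$

**Step 2: a recursion for $X_i$.** Again omit the time index $i-1$. Put $f=\operatorname{av}_k[\nabla J_k(w_k)-\nabla J_k(c)]$, which is $O_2(\varepsilon)$. Multiplying (30) by the transpose of (5) gives

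$$X_i=X-\mu\,\mathbb Ed\,\nabla J(c)^\top-\mu\,\mathbb Efc^\top+\mu^2\,\mathbb E\chi_i\operatorname{av}_ks_{k,i}(c)^\top+O(\mu^{5/2}\varepsilon). \tag{37}$$

We evaluate the three expectations in turn.

*First expectation.* We have $\nabla J(c)-Hc=O_2(\mu)$ and $d=\mu\bar d+o_2(\varepsilon)$. By Lemma 2,

$$\mathbb Ed\,\nabla J(c)^\top=XH-\mu^2\bar d\,\bar c^\top H+o(\varepsilon^2). \tag{38}$$

*Second expectation.* Write $\nabla J_k(w_k)-\nabla J_k(c)=H_k\Delta_k+T_k[\Delta_k]c+\varrho_k$. By (26) and the boundedness of the Hessians,

$$|\varrho_k|\le C|\Delta_k|\min\{|c|\,\omega(2|c|)+|\Delta_k|,\ 1+|c|\}.$$

Fix $\eta>0$ and put $Z=(|c|-\eta)_+^2$. Use the first bound when $|c|\le2\eta$ and the second otherwise. This gives

$$\mathbb E|\varrho_k||c|\le C(\omega(4\eta)+\eta)\varepsilon^2+C_\eta\,\mathbb E|\Delta_k|Z.$$

By Lemma 2, $Z$ satisfies the hypotheses of Lemma 3 with $\kappa=\mu$, and $\mathbb EZ=o(\mu)$. Since $|\Delta_k|\le|u|+|h|+\mu|\bar d|$, Lemmas 3 and 4 give $\mathbb E|\Delta_k|Z=o(\varepsilon\mu)$. As $\eta$ is arbitrary, $\mathbb E|\varrho_k||c|=o(\varepsilon^2)$.

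The process $c_ic_i^\top$ is $O_2(\mu)$ and has increments $O_2(\mu^{3/2})$. So (32) and (33) give
$$\mathbb E\,T_k[\Delta_k]cc^\top=\mu^2T_k[p_k]S+o(\varepsilon^2).$$
Using (36) and $\operatorname{av}_kH_km_k=-H\bar d$, we conclude that

$$\mathbb Efc^\top=HX-\mu^2H\bar d\,\bar c^\top+\mu^2\operatorname{av}_k(H_k\Theta_k+T_k[p_k]S)+o(\varepsilon^2). \tag{39}$$

*Third expectation.* The agents' samples are independent, and
$$\operatorname{sym}((s'-s)s^\top)=s's'^\top-ss^\top-(s'-s)(s'-s)^\top.$$
Therefore

$$\operatorname{sym}\mathbb E\chi_i\operatorname{av}_ks_{k,i}(c)^\top=K^{-2}\textstyle\sum_k\mathbb E[R_k(w_k)-R_k(c)]+O(\varepsilon^2).$$

By (7) and Assumption 2,
$$|R_k(w_k)-R_k(c)-R_k'[\Delta_k]|\le|\Delta_k|\,\tilde\omega(|w_k|+|c|),$$
where $\tilde\omega(0+)=0$ and $\tilde\omega$ grows at most linearly. The last factor is $o_2(1)$, and $\mathbb E\Delta_k=\mu p_k+o(\varepsilon)$. Hence

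$$\operatorname{sym}\mathbb E\chi_i\operatorname{av}_ks_{k,i}(c)^\top=\mu K^{-2}\textstyle\sum_kR_k'[p_k]+o(\varepsilon). \tag{40}$$

**Step 3: conclusion.** Put
$$\Psi=K^{-2}\textstyle\sum_kR_k'[p_k]-\operatorname{sym}\operatorname{av}_k(H_k\Theta_k+T_k[p_k]S).$$
Symmetrizing (37) and inserting (38)–(40) gives

$$\operatorname{sym}X_i=\operatorname{sym}X-\mu\mathcal L\operatorname{sym}X+\mu^3\big(\mathcal L\operatorname{sym}(\bar d\,\bar c^\top)+\Psi\big)+o(\mu\varepsilon^2).$$

By (24), $\operatorname{sym}X_i=\mu^2(\operatorname{sym}(\bar d\,\bar c^\top)+\mathcal L^{-1}\Psi)+o(\varepsilon^2)$. Since $\operatorname{Tr}\mathcal L^{-1}\Psi=\frac12\operatorname{Tr}(H^{-1}\Psi)=\Xi$, we have

$$2\operatorname{Tr}X_i=\mu^2(2\bar c^\top\bar d+\Xi)+o(\varepsilon^2).$$

Substituting this, (18) and (36) in (35) proves (17). □

## Appendix D. Proof of Theorem 2

Since $Pb=0$, there is a vector $y=Qy$ with $\Lambda y=b$. Direct substitution shows that

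$$(I-\Phi)\operatorname{col}\{y,0\}=\operatorname{col}\{Qb,(I-D_\alpha)b\}.$$

Hence $\sum_jV_jb=b-\Lambda y=0$. By (12) and (31),

$$v_i=\textstyle\sum_{j<i}(U_jn_{i-j}-\mu V_js_{i-j})+o_2(\varepsilon). \tag{41}$$

Let $q_i=\operatorname{col}\{\mathbb E|n_{k,i}|^2\}$. The terms in (41) are uncorrelated, so (6) and (20) give

$$q_i-q^\star\le D_\beta\textstyle\sum_{1\le j<i}U_j^{\circ2}(q_{i-j}-q^\star)+o(\varepsilon^2),$$

with equality for tight operators.

Take $t_0=\lfloor i/2\rfloor$. The vectors $f_t=(q_t-q^\star)_+$ satisfy (27) with $\kappa_1=C\varepsilon^2$ and $\kappa_2=o(\varepsilon^2)$. In the tight case, so do the entrywise absolute values of $q_t-q^\star$. By (28), $f_i=o(\varepsilon^2)$. Substitution in (16) completes the proof. □

*Remark (on condition (13)).* Let the operators be tight, with $\alpha_k=1$, $\beta_k>0$ and $r_k>0$ for all $k$. Suppose that $\|z_i\|_2$ is bounded in $i$ and that $\limsup_i\mathbb E|w_i|^2=O(\mu)$. Then (41) holds as $i\to\infty$, with remainder $O_2(\mu^{3/2})$. For fixed $\eta\in(0,1)$ and small $\mu$, the vector $q=\liminf_iq_i$ satisfies

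$$q\ge(1-\eta)D_\beta(\langle U\rangle q+\mu^2\langle V\rangle r)-C_\eta\mu^3\mathbb 1>(1-\eta)D_\beta\langle U\rangle q.$$

This forces $(1-\eta)\rho(D_\beta\langle U\rangle)<1$. So $\rho(D_\beta\langle U\rangle)\le1$ is necessary for these stability properties.

## Appendix E. Proof of Theorem 3

**Part (a).** Call the sample $y_{\ell,t}$, $t\le i$, *unseen* if $t>i-\operatorname{dist}(k,\ell)+1$. Agent $\ell$ has $(\operatorname{dist}(k,\ell)-1)_+$ unseen samples, all later than time $i-K$. Let $\mathcal G$ be generated by all other samples and by the algorithm's own randomness. Both $\hat w_{k,i}$ and $c_{i-K}$ are $\mathcal G$-measurable. By Lemma 2,

$$c_i=(\text{a }\mathcal G\text{-measurable vector})-\frac\mu K\sum_{\text{unseen}}s_{\ell,t}+O_2(\mu^{3/2}).$$

The sum is centered and independent of $\mathcal G$. Hence

$$\|\hat w_{k,i}-c_i\|_2\ge\frac\mu K\Big(\sum_\ell(\operatorname{dist}(k,\ell)-1)_+\operatorname{Tr}R_\ell\Big)^{1/2}-O(\mu^{3/2}),$$

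which proves (22).

**Part (b).** Here $w^o=0$, $w_i=c_i+d_i-e_i$, and

$$c_i=(1-\mu)c_{i-1}+\mu y_i,\quad d_i=(1-\mu)d_{i-1}+\mu e_{i-1},\quad v_i=e_{i-1}+\mu(y_i-w_{i-1}).$$

The memory $e_i$ is $v_i$ with its larger coordinate set to zero. Since $e_{i-1}$ has a zero coordinate, $|e_i|_\infty\le\mu(1+|w_{i-1}|_\infty)$. For $\mu\le\frac16$, induction gives $|c_i|_\infty\le1$ and $|e_i|_\infty,|d_i|_\infty\le3\mu$.

Let $X_i=\mathbb Ed_i^\top c_i$ and $Y_i=\mathbb Ee_i^\top c_i$. The gap in (23) equals $2(X_i-Y_i)+O(\mu^2)$. This is $O(\mu^{3/2})$, which proves the lower bound. Also,
$$X_i=(1-\mu)^2X_{i-1}+\mu(1-\mu)Y_{i-1}.$$
If $Y^*=\limsup_iY_i$ is positive, then $\limsup_iX_i\le Y^*/2$, and the lower limit of the gap is at most $-Y^*+O(\mu^2)$. It remains to show that $Y^*$ is at least a positive multiple of $\mu^{3/2}$.

Fix a large integer $j_0$ and put $t_0=i-j_0$. By Lindeberg's theorem, $c_{t_0}/\sqrt\mu$ converges in law to $\mathcal N(0,I/2)$ at late times. Consider two independent events:

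- $\mathcal A$: both coordinates of $c_{t_0}$ have magnitude in $[\mu^{3/4},\mu^{1/4}]$. Then $\mathbb P(\mathcal A)\to1$.
- $\mathcal B$: each coordinate of $y_t$ takes the same value three times in a row within $t_0+2\le t\le i-2$. Then $\mathbb P(\mathcal B^c)\le2(3/4)^{\lfloor(j_0-3)/3\rfloor}$.

Work on $\mathcal A\cap\mathcal B\in\mathcal F_{i-2}$, with $\mu$ small. For $t_0\le t\le i$ we have $|w_t-c_{t_0}|_\infty\le(2j_0+6)\mu$. So the coordinates of $w_t$ have the signs of those of $c_{t_0}$, and magnitude at most $2\mu^{1/4}$. Hence $|e_t|_\infty/\mu\le1+2\mu^{1/4}$ for $t_0<t\le i$.

Three equal samples in a row would violate this bound unless the coordinate were set to zero. Each coordinate is therefore set to zero at some time in $(t_0,i-2]$. Afterwards, it is $\mu$ times the sum of the increments $y-w$ since it was last zeroed. Thus, for $i-2\le t\le i$, the vector $e_t/\mu$ is within $2j_0\mu^{1/4}$ of an integer vector $\hat e_t$ in the maximum norm. This vector is zero or a signed coordinate vector. For $t\in\{i-1,i\}$,

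$$v_t/\mu=\hat e_{t-1}+y_t-\varrho_t,$$

where $\varrho_t$ is a nonempty sum of past iterates. It is $\mathcal F_{t-1}$-measurable and $o(1)$, and its coordinates have the signs of those of $c_{t_0}$.

Let $\underline c$ and $\overline c$ be the smaller and larger coordinate magnitudes of $c_{t_0}$. Condition on $\mathcal F_{t-1}$. There are two cases.

1. *$\hat e_{t-1}\ne0$.* The corresponding coordinate of $\hat e_{t-1}+y_t$ is $0$ or $\pm2$, with probability $\frac12$ each. The other coordinate is an independent sign. So $\hat e_t$ has conditional mean zero, and it vanishes with probability $\frac12$.

2. *$\hat e_{t-1}=0$.* Coordinate $l$ of $v_t/\mu$ has magnitude $1-y_{t,l}\varrho_{t,l}$. The memory retains a coordinate with the larger value of $y_{t,l}\varrho_{t,l}$. The four sign patterns of these two products are equally likely. The two mixed patterns give $\hat e_t^\top c_{t_0}=\underline c$ and $\overline c$. The positive pattern gives at least $\underline c$, and the negative pattern gives at least $-\overline c$. So the conditional mean of $\hat e_t^\top c_{t_0}$ is at least $\underline c/2$.

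Either $\hat e_{i-2}=0$, or $\hat e_{i-1}=0$ with conditional probability $\frac12$. Therefore, on $\mathcal A\cap\mathcal B$,
$$\mathbb E[(\hat e_{i-1}+\hat e_i)^\top c_{t_0}\mid\mathcal F_{i-2}]\ge\underline c/4.$$
Off this event, use $|e_t|_\infty\le3\mu$. Replacing $c_{t_0}$ by $c_{i-1}$ or $c_i$ costs $O(j_0\mu^2)$. Altogether,

$$Y_{i-1}+Y_i\ge\mu^{3/2}\big(\kappa_0\,\mathbb P(\mathcal B)/4-C\,\mathbb P(\mathcal B^c)-o(1)\big),$$

where $\kappa_0>0$ is the mean of the smaller coordinate magnitude of an $\mathcal N(0,I/2)$ vector, and $C$ does not depend on $j_0$. Taking $j_0$ large and then $\mu$ small gives $Y^*\ge\kappa_0\mu^{3/2}/16$. □
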